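# Closed-Loop Analysis of Two-Level Lattice Neural Networks: An Approximation Scheme for Bounded Gain in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the unbounded-horizon safety of a linear plant controlled by a Two-Level Lattice (TLL) Neural Network (NN). The *safety margin* of this loop is the least Euclidean disturbance level that can drive the state from an initial set to an unsafe set through a given convex domain of radius $R$. For a TLL with $m$ outputs, $N$ local linear functions per output and gain bound $\Lambda$, we compute the margin to additive error $\varepsilon\le R$ in time $(2mN+1)^{O(\Lambda^2R^3/\varepsilon^3)}$ times a polynomial in the input length and $R/\varepsilon$. For fixed $\Lambda$ and $\varepsilon/R$, this is polynomial in both the network size and the **state dimension**. No stability assumption is needed, and the algorithm returns an inductive invariant and a near-optimal counterexample.

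Under the Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor when $\Lambda\ge1$ and $\varepsilon/R$ is small. The architecture is also essential. For ReLU controllers with one hidden layer and one output, the same problem is PSPACE-hard at constant Lipschitz bound, radius and accuracy.

## 1 Introduction

A Neural Network (NN) that controls a physical system is safe only if every trajectory of the closed loop is safe. Input/output verifiers are a means to that end: a closed-loop analysis calls them repeatedly as it propagates sets of states. This led Ferlez, Khedr and Shoukry [1] to ask how much faster verification becomes when the controller is restricted to the Two-Level Lattice (TLL) architecture. For a TLL with $N$ local linear functions and $n$ inputs, their tool Fast BATLLNN checks box-like properties with roughly $N^n$ linear programs, down from $N^{2n}$ in [2]. Two obstacles remain. The cost is exponential in the state dimension $n$, and each call covers only one time step.

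In this paper, we remove both obstacles, at the price of a fixed tolerance and a bound on the controller's gain. We consider the loop

$$x_{t+1}=Ax_t+Bf(x_t)+e+d_t,\qquad \|d_t\|_2\le\delta,$$

on a convex domain of radius $R$. We ask for the least level $\delta^*$ at which an unsafe set is reachable in any number of steps. Let $\Lambda$ bound the gain of $Bf$ (Definition 2). Our results are as follows.

1. **Approximation scheme (Theorem 1).** For a TLL with $m$ outputs, $\delta^*$ can be computed to within $\varepsilon\le R$ in time $(2mN+1)^{O(\Lambda^2R^3/\varepsilon^3)}$ times a polynomial. The exponent contains neither the dimension nor a horizon, and $A$ is arbitrary.
2. **Optimality (Theorem 2).** Under Gap-ETH, for $\Lambda\ge1$ and small $\varepsilon/R$, every algorithm needs exponent $\Omega(\Lambda^2R^3/\varepsilon^3)$.
3. **Separation of architectures (Theorem 3).** For scalar ReLU controllers with one hidden layer, the problem is PSPACE-hard with the Lipschitz bound, $R$ and $\varepsilon$ all constant.

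Along the way, we treat the input/output problem of [1] with a tolerance $\varepsilon$. If the weights have norm at most $L$, the exponent $n$ can be replaced by $\lfloor (LR/\varepsilon)^2\rfloor$. Under SETH this is optimal up to an additive constant (Propositions 1 and 5).

The algorithm rests on two facts. First, $\min$ and $\max$ never amplify errors in their arguments. As a result, a TLL is nearly constant on each of a family of convex cells whose number does not depend on $n$. Second, suppose that every $\tau$ consecutive steps of a sequence of convex cells can be followed by some trajectory. Then the *whole* sequence can be followed with an extra disturbance of only $2R/\tau$. Thus a memory of $O(R/\varepsilon)$ cells can replace a grid on the state space.

These results have restrictions. The tolerance is additive and is measured against the Euclidean radius of the domain. Trajectories are followed only within that domain; Remark 1 gives a common setting in which this loses nothing. With many outputs, $\Lambda$ can exceed the Lipschitz constant of $Bf$, and Remark 3 shows that the latter cannot replace it unless P = PSPACE. Finally, the constants in the exponent are large, and we report no implementation.

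**Related work:** The closest work is [1, 2] and the reachability analysis of Ferlez and Shoukry [3]. The latter computes one-step reachable sets of the same loops, in time polynomial in the network size for fixed dimensions. For general ReLU networks, exact verification is coNP-hard [6], and the input dimension must appear in the exponent under ETH [7]. The effect of small width is studied in [8].

Exact unbounded-horizon reachability is undecidable for piecewise affine maps, even in the plane [9]. A disturbance tolerance restores decidability on bounded domains [10, 11, 12], by means of discretizations whose size is exponential in $n$. We know of no earlier unbounded-horizon algorithm for these loops that has a two-sided guarantee and is polynomial in $n$.

Several of our ingredients are known. The graph of short cell sequences is the $l$-complete abstraction of Moor and Raisch [13], and related graphs are used for switched linear stability [14]. What we add is an error bound that is independent of the dimension and of the dynamics. Its proof averages over shifted windows, in the spirit of Baker's technique [15] and of local algorithms for linear programs [16]. Our cells come from the perceptron argument [17], as used by Zhang [18] for covering numbers. The branching in Proposition 1 follows the core-set method of [19]. Our lower bounds are reductions from the results quoted in Section 2.4.

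## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. All input data are rational, and $|\mathcal I|$ is the bit length of an instance $\mathcal I$. Polyhedra are given by inequalities. A **simple set** is the intersection of a polyhedron with a closed Euclidean ball. Balls and polytopes are examples.

### 2.2 Two-Level Lattice (TLL) Neural Networks

**Definition 1 (TLL NN [4]).** A TLL NN of size $(N,M)$ is a map $f:\mathbb R^n\to\mathbb R^m$ with components

$$f_k(x)=\max_{1\le j\le M}\ \min_{i\in s_{k,j}}\ \ell_{k,i}(x).$$

The **local linear functions** $\ell_{k,1},\dots,\ell_{k,N}$ are affine, with gradients $w_{k,i}$. The **selector sets** $s_{k,j}\subseteq\{1,\dots,N\}$ are nonempty. We drop the index $k$ when $m=1$.

**Definition 2 (Gain bound).** Let $L_1,\dots,L_m>0$ satisfy $\|w_{k,i}\|\le L_k$ for all $k,i$, and let $B\in\mathbb R^{n\times m}$. A number $\Lambda>0$ is a **gain bound** if $\|Bu\|\le\Lambda$ whenever $|u_k|\le L_k$ for all $k$.

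Any $\Lambda\ge\|B\|(\sum_kL_k^2)^{1/2}$ is a gain bound. Every scalar continuous piecewise affine function has a TLL representation whose local linear functions are exactly its affine pieces [5]. For such a representation, the best gain bound equals the Lipschitz constant of $Bf$.

### 2.3 Convex Programs

**Fact 1 ([20, 21]).** The following tasks take polynomial time.

(a) Decide whether a polyhedron is empty, and otherwise compute exactly its closest point to a given point.

(b) Given a product of simple sets, a maximum $g$ of Euclidean norms of affine maps, and $\kappa>0$, decide whether the product is empty. If it is not, compute a rational point $x$ in it and a rational $v$ with $g(x)\le v\le\min g+\kappa$.

Part (b) is the ellipsoid method. By (a), each factor is found to be empty, to be a single rational point, or to contain a ball of polynomial bit size within its affine hull. A slight contraction toward the centers of these balls makes an approximate minimizer exactly feasible.

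### 2.4 Hardness Assumptions and Results

Every clause of a 3-CNF formula has exactly three literals, with repetition allowed. SETH denotes the Strong Exponential Time Hypothesis.

**Gap-ETH ([22, 23]).** There are rationals $\gamma,\sigma\in(0,1)$ such that no $O(2^{\sigma\mu})$-time algorithm distinguishes satisfiable 3-CNF formulas with $\mu$ clauses from those in which every assignment violates at least $\gamma\mu$ clauses.

**Fact 2 ([24]).** Assume SETH, and fix an integer $k\ge3$ and constants $\zeta>0$, $C\ge1$. No $O(N^{k-\zeta})$-time algorithm finds a dominating set of size at most $Ck$ in every $N$-vertex graph that has one of size $k$.

**Fact 3 ([25, 26], with the reduction of [27]).** There are a rational $\gamma\in(0,1)$ and an integer $D\ge1$ for which the following is PSPACE-hard. We are given a 3-CNF formula with $\mu$ clauses, in which each variable occurs at most $D$ times, and two satisfying assignments. We must distinguish these cases:

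- **Yes:** the assignments are joined by a sequence of single-variable flips through satisfying assignments.
- **No:** every sequence of single-variable flips joining them contains an assignment that violates more than $\gamma\mu$ clauses.

## 3 Problem Formulation

Throughout, the **domain** $X$ is the intersection of a polyhedron with the ball of radius $R$ about the origin. The closed-loop map is

$$F(x)=Ax+Bf(x)+e .$$

We are also given nonempty simple sets $X_0\subseteq X$ (the initial states) and $U$ (the unsafe states).

**Definition 3 (Safety margin).** A **$\delta$-counterexample** is a sequence $x_0,\dots,x_T$, of any length $T\ge1$, such that

$$x_0\in X_0,\qquad x_1,\dots,x_{T-1}\in X,\qquad x_T\in U,\qquad \|x_{t+1}-F(x_t)\|\le\delta\quad(0\le t<T).$$

The **safety margin** $\delta^*$ is the infimum of the $\delta$ for which a $\delta$-counterexample exists.

The margin is finite, since a large disturbance reaches $U$ in one step.

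**Problem 1 (Closed-loop margin).** Given $A,B,e,X,X_0,U$, a TLL $f$ with bounds $L_k$ and $\Lambda$, and $0<\varepsilon\le R$, compute $\delta_-\le\delta^*\le\delta_+$ with $\delta_+-\delta_-\le\varepsilon$.

**Remark 1.** The domain often costs no generality. Suppose $A=A_1\oplus A_2$, where $A_1$ is an arbitrary $u\times u$ matrix and $\|A_2\|\le\rho<1$. Suppose the actuators saturate, so that $\|Bf+e\|\le H$. Let the property be a box that bounds the first $u$ coordinates by $1$. Let $X_0$ lie in this box and in the ball of radius $(H+1)/(1-\rho)$ about the origin.

Under disturbances of norm at most $1$, every trajectory then has norm at most $\sqrt u+(H+1)/(1-\rho)$ until it first leaves the box. This radius does not depend on $n$. So the margin for staying in the box forever, capped at $1$, is obtained from one instance of Problem 1 per facet. In each instance, $U$ is the outer half-space of that facet intersected with a large ball.

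We also revisit the input/output problem of [1]. There, a box-like property splits into scalar upper and lower bounds. Upper bounds take polynomially many linear programs, so the exponent $n$ comes entirely from the lower bounds.

**Problem 2 (Scalar lower bound with tolerance).** Given a scalar TLL $f$ with $\|w_i\|\le L$, a domain $X$, a number $a$ and $\varepsilon>0$, either report correctly that $f\ge a$ on $X$, or return $x\in X$ with $f(x)<a+\varepsilon$.

## 4 Dimension-Free Verification: Theory

We begin with Problem 2, which shows most simply how a tolerance can replace the dimension. We then develop the two ingredients for Problem 1, combine them, and analyze the complexity.

### 4.1 Verifying Problem 2

As observed in [1], $f(x)\le a$ holds exactly when every selector set contains an index $i$ with $\ell_i(x)\le a$. Fast BATLLNN searches for such indices by enumerating a hyperplane arrangement. We instead choose them one at a time, so that each choice pushes the candidate point away from the origin.

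**Proposition 1.** Let $k=\lfloor(LR/\varepsilon)^2\rfloor$. Problem 2 can be solved with at most $\sum_{j=0}^kN^j$ closest-point computations and evaluations of $f$.

*Proof.* For a set of indices $I$, let $X_I=\{x\in X:\ell_i(x)\le a\ \text{for all } i\in I\}$. We explore a search tree to depth $k$, starting from $I=\emptyset$.

Discard a node if $X_I$ is empty. Otherwise let $x_I$ be its point of least norm; Fact 1(a) performs both steps. If $f(x_I)<a+\varepsilon$, return $x_I$. If not, some selector set $s_j$ has $\ell_i(x_I)\ge a+\varepsilon$ for all $i\in s_j$. The children of $I$ are then the sets $I\cup\{i\}$ for $i\in s_j$.

Let $J$ be a child with $X_J\ne\emptyset$. Then $\|x_J-x_I\|\ge\varepsilon/L$. Since $x_J\in X_I$, convexity gives $x_I\cdot(x_J-x_I)\ge0$. Hence

$$\|x_J\|^2\ge\|x_I\|^2+\varepsilon^2/L^2 .$$

All points of $X$ have norm at most $R$, so every node at depth $k+1$ is empty.

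Now suppose that no point is returned but that $f(x^*)\le a$ for some $x^*\in X$. Every node containing $x^*$ has a child containing $x^*$. This gives a nonempty node at depth $k+1$, a contradiction. So if no point is returned, we may report that $f\ge a$ on $X$. ∎

### 4.2 Covering a TLL by Few Convex Cells

For the closed loop, we need a description of $F$ on all of $X$.

**Definition 4 (Cover).** An **$r$-cover** of $F$ is a list of polyhedra $C_1,\dots,C_Q$ whose union contains $X$, together with affine maps $F_1,\dots,F_Q$, such that $\|F(x)-F_q(x)\|\le r$ on $C_q\cap X$.

**Proposition 2.** For every rational $r>0$, one can construct an $r$-cover of $F$ with $Q\le(2mN+1)^{K}$, where $K=\lfloor(\Lambda R/r)^2\rfloor$.

*Proof.* Let $\eta=r/\Lambda$ and $V=\{0\}\cup\{\pm w_{k,i}/L_k\}$. Every $v\in V$ has $\|v\|\le1$. For each center $c=\eta(v_1+\dots+v_K)$ with $v_1,\dots,v_K\in V$, define

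$$C_c=\{x: v\cdot(x-c)\le\eta\ \text{ for all } v\in V\},\qquad F_c(x)=Ax+Bf(c)+e .$$

On $C_c$ we have $|\ell_{k,i}(x)-\ell_{k,i}(c)|\le\eta L_k$ for all $k,i$. Minima and maxima preserve this bound, so $|f_k(x)-f_k(c)|\le\eta L_k$. Therefore $\|F(x)-F_c(x)\|\le\eta\Lambda=r$.

To see that the cells cover $X$, take $x\in X$ and start from $c=0$. While some $v\in V$ has $v\cdot(x-c)>\eta$, replace $c$ by $c+\eta v$. Each such step changes $\|x-c\|^2$ by

$$-2\eta\,v\cdot(x-c)+\eta^2\|v\|^2<-\eta^2 .$$

Initially $\|x-c\|^2\le R^2$, so there are at most $K$ steps. Since $0\in V$, the final $c$ is one of the centers, and $x\in C_c$. ∎

These cells can have diameter comparable to $R$. Knowing the cell of $x_t$ therefore says little about $Ax_t$, and a graph of one-step transitions between cells can have many spurious paths.

### 4.3 Splicing Short Trajectories

To control spurious paths, we check $\tau$ steps at a time. Trajectories that witness overlapping windows may be far apart, so they cannot simply be concatenated. They can, however, be averaged. Each step belongs to $\tau$ windows, and consecutive steps share all but one of them.

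**Proposition 3.** Let $\tau\ge1$ be an integer. Let $\Gamma_0,\dots,\Gamma_{T-2}\subseteq X\times X$ and $\Gamma_{T-1}\subseteq X\times\mathbb R^n$ be convex. Suppose that for every interval $I\subseteq\{0,\dots,T-1\}$ of at most $\tau$ integers, some sequence of points satisfies $(x_t,x_{t+1})\in\Gamma_t$ for all $t\in I$. Then there are pairs $(y_t,z_t)\in\Gamma_t$, $0\le t<T$, with

$$\|y_{t+1}-z_t\|\le 2R/\tau\qquad(0\le t\le T-2).$$

*Proof.* For $s=1-\tau,\dots,T-1$, let $(x^s_t)_t$ be a sequence for the interval $I_s=\{s,\dots,s+\tau-1\}\cap\{0,\dots,T-1\}$. A step $t$ lies in $I_s$ exactly when $t-\tau+1\le s\le t$. Define

$$(y_t,z_t)=\frac1\tau\sum_{s=t-\tau+1}^{t}\big(x^s_t,\;x^s_{t+1}\big).\tag{1}$$

This pair lies in $\Gamma_t$ by convexity. For $t\le T-2$, the common terms of $y_{t+1}$ and $z_t$ cancel, leaving

$$y_{t+1}-z_t=\frac1\tau\big(x^{t+1}_{t+1}-x^{t-\tau+1}_{t+1}\big).$$

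Both points on the right lie in $X$, which has diameter at most $2R$. ∎

No error is propagated through the dynamics in this argument. That is why we need no assumption on $A$ or $T$.

### 4.4 Verifying Problem 1

Fix an $r$-cover, an integer $\tau\ge1$ and a precision $\kappa>0$.

A **window** is a word $(q_0,\dots,q_{j-1})$ of cell indices, with $1\le j\le\tau$. It may be marked *initial*, *terminal*, both or neither. A **witness** for it is a sequence $x_0,\dots,x_j$ such that:

- $x_t\in C_{q_t}\cap X$ for $t<j$;
- $x_0\in X_0$ if the window is initial; and
- $x_j\in U$ if the window is terminal, and $x_j\in X$ otherwise.

The **cost** of a witness is $\max_{t<j}\|x_{t+1}-F_{q_t}(x_t)\|$.

The witnesses of a window $\omega$ form a product of simple sets. If there are none, put $\mathrm{wt}(\omega)=\infty$. Otherwise Fact 1(b) gives a number $\mathrm{wt}(\omega)$ that exceeds the least cost by at most $\kappa$, and a witness of cost at most $\mathrm{wt}(\omega)$. We store this witness.

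The windows are the nodes of a directed graph. Its **sources** are the initial windows of length one. Terminal windows have no successors. The **successors** of a nonterminal window are formed as follows:

1. Append any cell index.
2. If the length now exceeds $\tau$, delete the first index and remove any initial mark. Otherwise leave that mark as it was.
3. Mark the result as terminal or not.

**Algorithm 1** (`safetyMargin`).

1. Compute $\mathrm{wt}(\omega)$ for every window $\omega$.
2. Find a simple path from a source to a terminal window that minimizes the largest node weight. Call this weight $\beta$.
3. Return $\delta_-=\beta-\kappa-r$ and $\delta_+=\beta+r+2R/\tau$.

The value $\beta$ is finite, because some window of length one that is both initial and terminal has a witness.

**Proposition 4.** Algorithm 1 has the following properties.

(a) Its path yields a $\delta_+$-counterexample whose length is at most the number of windows.

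(b) For every $0\le\delta<\delta_-$, there is a set $Z$ with $X_0\subseteq Z\subseteq X$ such that

$$x\in Z,\quad x'\in X\cup U,\quad \|x'-F(x)\|\le\delta\quad\Longrightarrow\quad x'\in Z\setminus U.\tag{2}$$

This set is the union of $X_0$ and at most one convex set per window.

Consequently $\delta_-\le\delta^*\le\delta_+$.

*Proof.* (a) Let the path be $\omega_0,\dots,\omega_{T-1}$, and let $q_t$ be the last index of $\omega_t$. Then $\omega_t$ describes the steps $\max(0,t-\tau+1),\dots,t$. It is initial exactly when it includes step $0$, and terminal exactly when it includes step $T-1$.

Let $\Gamma_t$ be the set of pairs $(x,x')$ satisfying

- $x\in C_{q_t}\cap X$, and also $x\in X_0$ if $t=0$;
- $x'\in X$ if $t<T-1$, and $x'\in U$ if $t=T-1$; and
- $\|x'-F_{q_t}(x)\|\le\beta$.

Each $\Gamma_t$ is convex. An interval of at most $\tau$ steps that ends at step $t$ lies within the steps of $\omega_t$. So the stored witnesses, suitably restricted, satisfy the hypothesis of Proposition 3.

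Take the pairs (1), and put $y_T=z_{T-1}$. Then $y_0\in X_0$, $y_1,\dots,y_{T-1}\in X$ and $y_T\in U$. Moreover,

$$\|y_{t+1}-F(y_t)\|\le\|y_{t+1}-z_t\|+\|z_t-F_{q_t}(y_t)\|+\|F_{q_t}(y_t)-F(y_t)\|\le \frac{2R}\tau+\beta+r=\delta_+ .$$

(b) Let $\mathcal W$ be the set of windows reachable from a source along a path whose nodes all have weight below $\beta$. By the choice of $\beta$, no window in $\mathcal W$ is terminal. For $\omega\in\mathcal W$, let $Z_\omega$ be the set of last points of witnesses of $\omega$ with cost at most $\delta+r$. This is a projection of a convex set, and it lies in $X$. Put

$$Z=X_0\cup\bigcup_{\omega\in\mathcal W}Z_\omega .$$

Take $x,x'$ as in (2), and choose $q$ with $x\in C_q$. Then $\|x'-F_q(x)\|\le\delta+r$. We form a window $\omega'$, marked terminal exactly when $x'\in U$.

- If $x\in X_0$, let $\omega'$ be the source with word $(q)$. The pair $(x,x')$ is a witness.
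- Otherwise $x$ ends a witness of some $\omega\in\mathcal W$ with cost at most $\delta+r$. Let $\omega'$ be the successor of $\omega$ obtained by appending $q$. Append $x'$ to the witness, and delete its first point if an index was deleted.

In both cases $\omega'$ has a witness of cost at most $\delta+r$ that ends at $x'$. Hence $\mathrm{wt}(\omega')\le\delta+r+\kappa<\beta$, and so $\omega'\in\mathcal W$. It follows that $\omega'$ is not terminal, so $x'\notin U$ and $x'\in Z_{\omega'}$.

This proves (2). By induction on time, no $\delta$-counterexample exists. ∎

### 4.5 On the Complexity of the Algorithm

**Theorem 1.** Problem 1 can be solved deterministically in time

$$(2mN+1)^{O(\Lambda^2R^3/\varepsilon^3)}\cdot\mathrm{poly}(|\mathcal I|,R/\varepsilon),$$

where the constant and the polynomial are absolute. The algorithm also produces a $\delta_+$-counterexample and, for any $0\le\delta<\delta_-$, an invariant as in (2). The length of the counterexample and the number of sets $Z_\omega$ are each at most

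$$\frac{36R}{\varepsilon}\,(2mN+1)^{144\Lambda^2R^3/\varepsilon^3}.\tag{3}$$

*Proof.* Take $r=\kappa=\varepsilon/4$ and $\tau=\lceil8R/\varepsilon\rceil\le9R/\varepsilon$. Then

$$\delta_+-\delta_-=2r+\kappa+2R/\tau\le\varepsilon .$$

Proposition 2 gives a cover with $Q\le(2mN+1)^K$ and $K\le16\Lambda^2R^2/\varepsilon^2$. There are at most $4\tau Q^\tau$ windows, which is bounded by (3).

Each cell and each weight is computed in time polynomial in $|\mathcal I|$, $K$ and $\tau$. Step 2 is a bottleneck path problem, and takes time polynomial in the number of windows. Each point of the counterexample is an average of $\tau$ stored points. Each $Z_\omega$ is described by the constraints on the witnesses of $\omega$. Factors polynomial in $K$ are absorbed by $(2mN+1)^{O(K)}$. Correctness is Proposition 4. ∎

The bound (3) does not depend on $n$, $M$ or $A$. By comparison, the bound in [1] for a single exact verifier call grows as $N^{n+3}$.

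**Remark 2.** Algorithm 1 uses only the cover. An explicitly given piecewise affine map with $Q$ polyhedral pieces is its own $0$-cover. Its safety margin can therefore be approximated in time $Q^{O(R/\varepsilon)}\mathrm{poly}(|\mathcal I|,R/\varepsilon)$, with no Lipschitz bound. Likewise, Proposition 2 and Theorem 1 hold for $\min/\max$ circuits of any depth over the local linear functions.

## 5 Lower Bounds

We now show that both exponents are essentially optimal, and that Theorem 1 does not extend to general ReLU networks unless P = PSPACE.

### 5.1 The Exponent for Problem 2

**Proposition 5.** Assume SETH. Fix a rational $\lambda>0$ such that $\lambda^2>3$ is not an integer, and let $k=\lfloor\lambda^2\rfloor$. For no $\zeta>0$ can Problem 2 with $LR/\varepsilon=\lambda$ and $n=M=N$ be solved in time $O(N^{k-\zeta})$.

*Proof.* Choose a rational $\varepsilon\in[\sqrt k/\lambda,1)$. Put $L=1$, $R=\lambda\varepsilon$ and $a=-(1+\varepsilon)/2$. Given an $N$-vertex graph, let $\ell_i(x)=-x_i$, and let $s_j$ be the closed neighborhood of vertex $j$. The polytope

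$$X=\Big\{x\in[0,1]^N:\sum_ix_i\le k\Big\}$$

lies in the ball of radius $\sqrt k\le R$. This instance takes time $N^{2+o(1)}$ to build.

If the graph has a dominating set of size $k$, its indicator vector has $f=-1<a$. The verifier must then return a point with $f(x)<-(1-\varepsilon)/2$. The vertices with $x_i>(1-\varepsilon)/2$ form a dominating set of size at most $2k/(1-\varepsilon)$. We may assume $\zeta<1$, so this contradicts Fact 2. ∎

### 5.2 The Exponent for Problem 1

The closed-loop exponent exceeds the one-step exponent by a factor of order $R/\varepsilon$. The reason is that a plant can store a vector for about $R/\varepsilon$ steps before disturbances erase it. At each step, it can show the controller a different amplified part of that vector.

**Theorem 2.** Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that the following holds for all fixed rationals $\Lambda\ge1$, $R>0$ and $0<\varepsilon\le\varepsilon_0R$. No algorithm solves Problem 1 in time $O(|\mathcal I|^{\,c\Lambda^2R^3/\varepsilon^3})$, even if $m=1$ and $X$ is a ball.

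*Proof.* Rescaling the state changes $R$, $\varepsilon$ and $\delta^*$ by a common factor and preserves $\Lambda$. So assume $R=2$. Let $\gamma,\sigma$ be as in Gap-ETH, and put $g=\gamma/3$. Let $\tau$ be the largest perfect square not exceeding $g/(16\varepsilon)$, and let $h=\lfloor g\Lambda/(128\varepsilon)\rfloor^2$. For small enough $\varepsilon_0$,

$$h\tau=\Omega(\Lambda^2/\varepsilon^3),\qquad h\tau\ge12/\sigma,\qquad \tau+8\sqrt h/\Lambda\le g/(8\varepsilon).\tag{4}$$

Take a 3-CNF formula with $\mu$ clauses. Let $b$ be the least perfect square with $p:=h\tau b\ge3\mu$. For large $\mu$ we have $p\le6\mu$.

*The formula as a polytope.* Associate the first $3\mu$ coordinates of $\xi\in[-1,1]^p$ with the literal occurrences, and leave the rest free. Define a polytope $P$ by two kinds of constraints. Occurrences of the same variable are equal or opposite according to their signs. The three coordinates of each clause sum to at least $-1$.

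If the formula is satisfiable, $P$ contains a point of $\{\pm1\}^p$. Conversely, round any $\xi\in P$ to an assignment by signs. A violated clause has three nonpositive coordinates, so their absolute values sum to at most $1$. Thus, if every assignment violates at least $\gamma\mu$ clauses, then

$$\|\xi\|_1\le p-2\gamma\mu\le(1-g)p\qquad\text{for all }\xi\in P.\tag{5}$$

*The loop.* The state is $(y,z,a,\theta)$. Here $y=(y^1,\dots,y^\tau)$ has $\tau$ blocks in $\mathbb R^{hb}$, the vector $z\in\mathbb R^{hb}$ has $h$ groups $z_G\in\mathbb R^b$, and $a,\theta$ are scalars. The controller is

$$f(z)=\max\Big\{0,\ \max_G\ \min_{s\in\{\pm1\}^b}\Big(\frac1{\sqrt h}-\frac{s\cdot z_G}{\sqrt b}\Big)\Big\}
=\max\Big\{0,\ \max_G\Big(\frac1{\sqrt h}-\frac{\|z_G\|_1}{\sqrt b}\Big)\Big\}.$$

This is a scalar TLL with $N=h2^b+1$, $M=h+1$ and weights of norm at most $1$. The undisturbed dynamics are

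$$y^+=(y^2,\dots,y^\tau,y^1),\qquad z^+=\sqrt\tau\,y^1,\qquad a^+=a+\Lambda f(z),\qquad\theta^+=\theta+\frac1{4\tau}.$$

All coefficients are rational, and $\Lambda$ is a gain bound.

Let $X$ be the ball of radius $2$, and let $U=X\cap\{a=0,\ \theta=1\}$. Let $X_0$ consist of the states with $\sqrt p\,y\in P$, with every entry of $z$ equal to $1/\sqrt{hb}$, and with $a=\theta=0$.

*Satisfiable formulas.* Start with $\sqrt p\,y\in P\cap\{\pm1\}^p$, and apply no disturbance. At all times $\|y\|=\|z\|=1$ and $f(z)=0$. The trajectory stays in $X$ and reaches $U$ after $4\tau$ steps. Hence $\delta^*=0$.

*Formulas satisfying (5).* Consider a $\delta$-counterexample with $\delta\le1/(8\tau)$. The clock $\theta$ advances by between $1/(8\tau)$ and $3/(8\tau)$ per step, so $\tau+1\le T\le8\tau$. Since $a_0=a_T=0$ and $f\ge0$,

$$\sum_{t=1}^\tau f(z_t)\le 8\tau\delta/\Lambda .$$

The definition of $f$ gives $\|z_t\|_1\ge h\sqrt b\,\big(1/\sqrt h-f(z_t)\big)$. Therefore the vector $\hat y=(z_1,\dots,z_\tau)/\sqrt\tau\in\mathbb R^p$ satisfies

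$$\|\hat y\|_1\ge\sqrt p\,\big(1-8\delta\sqrt h/\Lambda\big).\tag{6}$$

Next we compare $\hat y$ with $y_0$. Let $d_t$ and $d'_t$ be the $y$- and $z$-components of the disturbance at step $t$. For $0\le t<\tau$,

$$\frac{z_{t+1}}{\sqrt\tau}=y_0^{\,t+1}+\sum_{s=0}^{t-1}d_s^{\,t-s}+\frac{d'_t}{\sqrt\tau}.$$

Across these $\tau$ equations, each block of a given $d_s$ occurs at most once. So each of $d_0,\dots,d_{\tau-2}$ contributes a vector of norm at most $\delta$ to $\hat y-y_0$. The terms $d'_t/\sqrt\tau$ together contribute one more such vector. Hence $\|\hat y-y_0\|\le\tau\delta$, and (5) gives

$$\|\hat y\|_1\le\sqrt p\,(1-g+\tau\delta).$$

Together with (6), this gives $g\le\delta(\tau+8\sqrt h/\Lambda)$. By (4), $\delta\ge8\varepsilon$. Since also $1/(8\tau)\ge2\varepsilon/g\ge6\varepsilon$, we conclude that $\delta^*\ge6\varepsilon$.

*Running time.* A solution to Problem 1 distinguishes the two cases. The size of the instance, and the time to build it, are at most $2^{6\mu/(h\tau)}\mathrm{poly}(\mu)$. An algorithm with exponent at most $\sigma h\tau/12$ would thus solve the gap problem in time $2^{\sigma\mu/2}\mathrm{poly}(\mu)$, contradicting Gap-ETH. The theorem follows from (4). ∎

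### 5.3 Comparison with General NNs

A TLL takes minima and maxima of its first-layer values. A general NN can instead add up many contributions that are each far below the tolerance. This lets it monitor a long computation despite disturbances of constant size.

**Theorem 3.** There are absolute constants $H,\varepsilon>0$ such that approximating $\delta^*$ to within $\varepsilon$ is PSPACE-hard when $f$ is a scalar ReLU network with one hidden layer. This holds even under all of the following restrictions:

- $f$ is $H$-Lipschitz and $|f|\le H$;
- $\|A\|\le\frac12$, $\|B\|=1$ and $e=0$;
- $X_0$ and $U$ are single points; and
- $X$ is the ball of radius $2H+2$, which is invariant under disturbances of norm at most $1$.

*Proof.* Take an instance of Fact 3 and delete its unused variables. Add dummy variables, true in both given assignments, until the number $\nu$ of variables is a perfect square. Then $\nu\le6\mu$ and $\mu\le D\nu$. Put $\zeta=\gamma/(72D)$.

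*The loop.* The state is $(y,a)\in\mathbb R^\nu\times\mathbb R$. Write $\xi=\sqrt\nu\,y$, so that assignments correspond to $\xi\in\{\pm1\}^\nu$. For a clause $C$, let $S_C(\xi)$ be the sum of its three signed coordinates. Define

$$\Psi(y)=\frac1\nu\Big(\sum_i\max\{0,1-|\xi_i|\}+\sum_C\min\big\{1,\max\{0,-1-S_C(\xi)\}\big\}\Big).$$

This function vanishes at satisfying assignments and takes values in $[0,1+D]$. Each of its partial derivatives has magnitude at most $(1+D)/\sqrt\nu$, so it is $(1+D)$-Lipschitz.

Let $\chi(a)=2\max\{0,a-1\}-2\max\{0,a-2\}$. The controller and the dynamics are

$$f(y,a)=\chi(a)-\frac2\zeta\Psi(y),\qquad y^+=\frac y2,\qquad a^+=f(y,a).$$

Each summand of $f$ is a piecewise affine function of one linear form, with at most three breakpoints. So $f$ is a ReLU network with one hidden layer. The stated restrictions hold with $H=2+2(1+D)/\zeta$. Let $X_0$ and $U$ be the two given assignments, each with $a=2$.

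We will use the identity

$$\|y'-y/2\|^2=\tfrac12\|y'\|^2-\tfrac14\|y\|^2+\tfrac12\|y'-y\|^2.\tag{7}$$

*Yes instances.* Follow the sequence of satisfying assignments, keeping $a=2$. By (7), each flip needs a disturbance of squared norm $\frac14+\frac2\nu$. Hence $\delta^*\le\frac12+\frac2\nu$.

*No instances.* Suppose there is a $\delta$-counterexample with $\delta=(1+\zeta)/2\le1$. If $a_t\le1$ or $\Psi(y_t)\ge\zeta$, then $f(y_t,a_t)\le0$ and so $a_{t+1}\le1$. From then on $a$ stays at most $1$. Since $a_T=2$ and $\Psi(y_T)=0$, we must have $\Psi(y_t)<\zeta$ for all $t\le T$.

It follows that $\|y_t\|\ge\|\xi_t\|_1/\nu\ge1-\zeta$. By induction on $t$, also $\|y_t\|\le1+\zeta$. Now (7) gives

$$\|y_{t+1}-y_t\|^2\le(1+\zeta)^2-(1-\zeta)^2=4\zeta.\tag{8}$$

Round $\xi_t$ by signs to an assignment $\alpha_t$. Call a variable *weak* at time $t$ if its coordinate has magnitude below $\frac12$. Because $\Psi(y_t)<\zeta$, at most $2\zeta\nu$ variables are weak. A violated clause with no weak variable has $S_C\le-\frac32$, so there are at most $2\zeta\nu$ such clauses. Thus $\alpha_t$ violates at most $2\zeta\nu(D+1)$ clauses.

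A variable on which $\alpha_t$ and $\alpha_{t+1}$ differ is either weak at one of the two times, or its coordinate in $\xi$ moves by at least $1$. By (8), there are at most $4\zeta\nu+4\zeta\nu$ such variables. Flip them one at a time. Every intermediate assignment violates at most

$$2\zeta\nu(D+1)+8\zeta\nu D\le12D\zeta\nu\le\gamma\mu$$

clauses. Concatenating these flips joins the two given assignments, which is impossible in a No instance. Hence $\delta^*\ge\frac12+\frac\zeta2$.

For $\nu>8/\zeta$, the two cases differ by more than $\zeta/4$. Smaller instances are solved directly. So $\varepsilon=\zeta/8$ suffices. ∎

For a scalar TLL with weights of norm at most $H$, Theorem 1 solves the same problem in polynomial time.

**Remark 3.** The controller in Theorem 3 can be rewritten as a TLL with one output per hidden neuron, by moving its output weights into $B$. This does not change $Bf$. So, unless P = PSPACE, the gain bound in Theorem 1 cannot be replaced by the Lipschitz constant of $Bf$ when $m$ is unbounded.

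**Remark 4.** The cost of converting a general NN into a TLL is left open in [1]. In high dimension, a conversion that keeps the weights bounded can be exponentially large, even if it is only approximate.

Consider the $1$-Lipschitz function $\|y\|_1/\sqrt n$, which has $2n$ ReLU neurons. Let a TLL $f$ with $\|w_i\|\le L$ approximate it to within $\frac13$ on the unit ball. Then $f(y)-f(0)\ge\frac13$ at every $y\in\{\pm1/\sqrt n\}^n$. So each such $y$ has $|w_i\cdot y|>\frac14$ for some $i$. By Hoeffding's inequality, a fixed $i$ serves at most a fraction $2\exp(-n/(32L^2))$ of these points. Therefore

$$N\ge\tfrac12\exp\big(n/(32L^2)\big).$$

## References

[1] J. Ferlez, H. Khedr, Y. Shoukry. Fast BATLLNN: Fast box analysis of two-level lattice neural networks. arXiv:2111.09293.

[2] J. Ferlez, Y. Shoukry. Bounding the complexity of formally verifying neural networks: A geometric approach. arXiv:2012.11761.

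[3] J. Ferlez, Y. Shoukry. Polynomial-time reachability for LTI systems with two-level lattice neural network controllers. arXiv:2209.09400.

[4] J. Ferlez, Y. Shoukry. AReN: Assured ReLU NN architecture for model predictive control of LTI systems. HSCC 2020.

[5] J. M. Tarela, M. V. Martínez. Region configurations for realizability of lattice piecewise-linear models. *Mathematical and Computer Modelling*, 1999.

[6] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV 2017.

[7] V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.

[8] O. Bournez, J. Cohen, L. Cohen, A. Wurm. Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092.

[9] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 1994.

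[10] M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. CSL 1999.

[11] E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS 2001.

[12] J. Liu. Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. HSCC 2017.

[13] T. Moor, J. Raisch. Supervisory control of hybrid systems within a behavioural framework. *Systems & Control Letters*, 1999.

[14] A. A. Ahmadi, R. Jungers, P. Parrilo, M. Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. *SIAM Journal on Control and Optimization*, 2014.

[15] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 1994.

[16] P. Floréen, P. Kaski, T. Musto, J. Suomela. Approximating max-min linear programs with local algorithms. IPDPS 2008.

[17] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

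[18] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.

[19] M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. STOC 2002.

[20] M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. *Doklady Akademii Nauk SSSR*, 1979.

[21] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[23] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.

[24] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 2019.

[25] S. Hirahara, N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. STOC 2024.

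[26] Karthik C. S., P. Manurangsi. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140.

[27] N. Ohsaka. Gap preserving reductions between reconfiguration problems. STACS 2023.
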